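# A short proof of the risk bound for the universal pointwise selection rule

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Goldenshluger and Lepski (2008), which bounds the pointwise risk of an estimator selected from a parameterized family of kernel estimators. The selection rule and its tuning constants are unchanged. For each deviation level, the selected estimator is compared with one non-random member of the family. The theorem then follows from one Gaussian tail estimate and one triangle inequality. The bound holds at every noise level, and its constant depends only on the order of the risk.

## 1. Introduction

Suppose that a function $F$ is observed in Gaussian white noise,

$$Y(\mathrm dt)=F(t)\,\mathrm dt+\varepsilon W(\mathrm dt),\qquad t\in\mathcal D. \tag{1}$$

Here $\mathcal D\subset\mathbb R^d$ is a bounded open box containing $\mathcal D_0=[-1/2,1/2]^d$, and $0<\varepsilon<1$. We fix $x\in\mathcal D_0$ and $r>0$, and assess an estimator $\tilde F$ of $F(x)$ through

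$$\mathcal R_r[\tilde F;F]=\{\mathbb E_F|\tilde F-F(x)|^r\}^{1/r}.$$

Goldenshluger and Lepski (2008), cited below as GL, introduced a rule that selects an estimator $\hat F=\hat F_{\hat\mu}$ from a family $\{\hat F_\mu,\mu\in\Theta\}$ generated by commuting kernels. Their Theorem 1 states that

$$\mathcal R_r[\hat F;F]\le C\varepsilon Q(\sigma^*). \tag{2}$$

The function $Q$ is a majorant of the noise. The number $\sigma^*$ is the level of standard deviation above which the family always contains an estimator whose bias is dominated by the majorant. The minimax and adaptive results of GL are deduced from (2).

*Objective of the paper.* The difficult case in (2) is that in which the selected estimator has larger variance than the oracle. GL split this event into dyadic pieces and use a different comparison estimator on each piece. They then need moment bounds on every piece, a separate bound on its probability, and a summation.

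We fix a deviation level $u$ first. If the noise attached to the oracle exceeds its majorant by at most $u$, then the selection rule itself places a non-random ceiling on the selected variance. One comparison estimator, taken at this ceiling, serves for every possible $\hat\mu$. This gives a deviation inequality without any division into cases, and integration gives (2).

Section 2 contains the notation and assumptions. Section 3 recalls the rule, discusses earlier proofs and states the theorem. The proof is in Section 4. The Appendix verifies the continuity properties needed to define the rule and states the two classical facts on Gaussian processes that we use. No result of GL is assumed.

## 2. Preliminaries

Fix an open box $\mathcal D_1$ with $\mathcal D_0\subset\mathcal D_1\subset\mathcal D$. We write $\|\cdot\|_p$ for the norm of $\mathbb L_p(\mathcal D)$, $|\cdot|_2$ for the Euclidean norm, and $\|G\|_{p,\infty}=\sup_{y\in\mathcal D_1}\|G(\cdot,y)\|_p$ (see Remark 2 on these conventions). The function $F$ belongs to the space $\mathbb C_b(\mathcal D)$ of bounded continuous functions.

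*Families of kernels.* Let $\Theta\subset\mathbb R^m$ be compact, and let $K_\mu(t,y)$, $\mu\in\Theta$, be measurable functions. Put

$$\sigma_\mu(y)=\|K_\mu(\cdot,y)\|_2,\qquad \widetilde K_\mu(t,y)=\frac{K_\mu(t,y)}{\sigma_\mu(y)},\qquad K_{\mu,\nu}(t,x)=\int_{\mathcal D_1}K_\mu(t,y)K_\nu(y,x)\,\mathrm dy.$$

The assumptions of GL on the kernels are the following.

**(K0)** *Each $K_\mu(\cdot,y)$ is supported in $\mathcal D_1$ when $y\in\mathcal D_0$, and has integral one over $\mathcal D$ when $y\in\mathcal D_1$. The numbers $S=\sup_\mu\|K_\mu\|_{2,\infty}$ and $M=\sup_\mu\|K_\mu\|_{1,\infty}$ are finite.*

**(K1)** *$K_{\mu,\nu}=K_{\nu,\mu}$ for all $\mu,\nu\in\Theta$.*

**(K2)** *For some $\bar L>0$ and $\gamma\in(0,1]$, and all $\mu,\mu'\in\Theta$,*

$$\|\widetilde K_\mu-\widetilde K_{\mu'}\|_{2,\infty}\le\bar L|\mu-\mu'|_2^\gamma,\qquad \sup_y\Big|1-\frac{\sigma_\mu(y)}{\sigma_{\mu'}(y)}\Big|\le\bar L|\mu-\mu'|_2^\gamma.$$

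*Estimators and auxiliary estimators.* Define

$$\begin{aligned}\hat F_\mu&=\int K_\mu(t,x)\,Y(\mathrm dt)=F(x)+B_\mu+\varepsilon\xi_\mu,\\ \hat F_{\mu,\nu}&=\int K_{\mu,\nu}(t,x)\,Y(\mathrm dt)=F(x)+B_{\mu,\nu}+\varepsilon\xi_{\mu,\nu},\end{aligned}$$

where $B_\mu$, $B_{\mu,\nu}$ are the biases and $\xi_\mu$, $\xi_{\mu,\nu}$ are the integrals of the kernels against $W$. Set $\eta_{\mu,\nu}=\xi_{\mu,\nu}-\xi_\nu$.

*Integrated bias and variance.* Let

$$\tilde B_\mu=|B_\mu|\vee\sup_{\nu\in\Theta}|B_{\mu,\nu}-B_\nu|,\qquad \tilde\sigma_\mu=\sigma_\mu(x)\vee\sup_{\nu\in\Theta}\int|K_\nu(y,x)|\,\sigma_\mu(y)\,\mathrm dy. \tag{3}$$

The first definition gives

$$|\hat F_\mu-F(x)|\le\tilde B_\mu+\varepsilon|\xi_\mu|,\qquad |\hat F_{\mu,\nu}-\hat F_\nu|\le\tilde B_\mu+\varepsilon|\eta_{\mu,\nu}|. \tag{4}$$

Minkowski's integral inequality gives $\|K_{\mu,\nu}(\cdot,x)\|_2\le\tilde\sigma_\mu$, and hence

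$$(\mathbb E\xi_\mu^2)^{1/2}\le\tilde\sigma_\mu,\qquad(\mathbb E\eta_{\mu,\nu}^2)^{1/2}\le\tilde\sigma_\mu+\tilde\sigma_\nu. \tag{5}$$

**Proposition 1.** *Under (K0)–(K2), the map $\mu\mapsto\tilde\sigma_\mu$ is positive and continuous, and the processes $\hat F_\mu$ and $\hat F_{\mu,\nu}$ have versions continuous on $\Theta$ and $\Theta\times\Theta$, respectively.*

The proof is in the Appendix. We always use these versions.

## 3. Selection procedure and main result

### 3.1. Majorant

The set $\Sigma=\{\tilde\sigma_\mu:\mu\in\Theta\}$ is compact, and its least element $\sigma_{\min}$ is positive. The last assumption of GL concerns the size of the noise.

**(E)** *The function $e$ is continuous and non-decreasing, and there are constants $1<c_e\le C_e$ such that, for all $\sigma\in\Sigma$,*

$$\sup_{\mu\in\Theta}\mathbb E\sup_{\nu:\tilde\sigma_\nu\le\sigma}|\eta_{\mu,\nu}|\le e(\sigma),\qquad c_e\le\frac{e(2\sigma)}{e(\sigma)}\le C_e.$$

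The domain of $e$ is understood to include the points $2\sigma$. Applying the first inequality at the largest element of $\Sigma\cap(0,2\tau]$, we get

$$\mathbb E\sup_{\nu:\tilde\sigma_\nu\le2\tau}|\eta_{\mu,\nu}|\le e(2\tau)\le C_e\,e(\tau),\qquad\mu\in\Theta,\ \tau\in\Sigma. \tag{6}$$

The majorant is

$$Q(\sigma)=2C_e\,e(\sigma)+\sigma\sqrt{1+\varkappa_1\ln(\sigma/\sigma_{\min})},\qquad \varkappa_1=128r\,(1\vee\log_2C_e). \tag{7}$$

It is continuous and increasing on $\Sigma$, and $Q(\sigma)\ge\sigma$.

### 3.2. Selection rule

Put

$$\hat R_\mu=\sup_{\nu:\tilde\sigma_\nu\ge\tilde\sigma_\mu}\big\{|\hat F_{\mu,\nu}-\hat F_\nu|-\tfrac12\varepsilon Q(\tilde\sigma_\nu)\big\}. \tag{8}$$

The estimator of GL is $\hat F=\hat F_{\hat\mu}$, where $\hat\mu$ is any measurable choice satisfying

$$\hat R_{\hat\mu}+\varepsilon Q(\tilde\sigma_{\hat\mu})\le\inf_{\mu\in\Theta}\{\hat R_\mu+\varepsilon Q(\tilde\sigma_\mu)\}+\tfrac14\varepsilon Q(\sigma_{\min}). \tag{9}$$

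Such a choice exists. Each $\hat R_\mu$ is the maximum of a continuous process over a fixed compact set, so it is measurable. If $\mu_n\to\mu$, then every limit point $\nu$ of the corresponding maximizers satisfies $\tilde\sigma_\nu\ge\tilde\sigma_\mu$, whence $\limsup\hat R_{\mu_n}\le\hat R_\mu$. The infimum in (9) may therefore be taken along a fixed dense sequence in $\Theta$. The first term of that sequence satisfying (9) is a measurable choice.

### 3.3. Discussion

Comparison with estimators of larger variance goes back to Lepski (1990). Auxiliary estimators symmetric in their two indices were used by Kerkyacharian *et al.* (2001). Following Birgé (2001), Laurent *et al.* (2008) analyzed a one-sided penalized criterion similar to (8)–(9), for a countable ordered family and without auxiliary estimators.

Short proofs are known for rules that compare each index with *all* the others. See Goldenshluger and Lepski (2009, 2014) and, in an abstract setting, Lepski (2018), where a bound on the noise uniform in both indices is a hypothesis. These proofs bound the risk by the infimum over the family of bias plus majorant. They do not yield (2), and their conclusion is in fact false for the rule (8)–(9).

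***Example 1.*** Let $d=1$, $x=0$, $\Theta=\{1,2\}$, $J_1=\{1\}$, $J_2=\{2,3\}$ and

$$K_i(t,y)=\mathbf 1_{\mathcal D_0}(t)\Big[1+2\sum_{j\in J_i}\cos2\pi j(t-y)\Big].$$

Then $K_{i,i}=K_i$, $K_{1,2}=K_{2,1}=\mathbf 1_{\mathcal D_0}$ and $\tilde\sigma_1<\tilde\sigma_2$. All the assumptions hold with a linear function $e$. For $F(t)=A\cos2\pi t$ we have $\tilde B_1=0$ and $B_2=-A$. Moreover,

$$\hat R_2=-\tfrac12\varepsilon Q(\tilde\sigma_2),\qquad \hat R_1\ge\varepsilon|\eta_{1,2}|-\tfrac12\varepsilon Q(\tilde\sigma_2),\qquad\eta_{1,2}\sim\mathcal N(0,4).$$

Thus (9) forces $\hat\mu=2$ on the event $\{|\eta_{1,2}|>Q(\tilde\sigma_2)\}$, which has positive probability and does not depend on $A$. As $A\to\infty$, the risk tends to infinity, whereas $\min_i\{\tilde B_i+\varepsilon Q(\tilde\sigma_i)\}\le\varepsilon Q(\tilde\sigma_1)$.

A proof of (2) must therefore use information on the bias at variance levels above that of the oracle. The only earlier proof that we know for the rule (8)–(9) is the one in GL.

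We keep several ingredients of that proof: the three-term decomposition through an estimator of larger variance, the lower bound $\hat R_\mu\ge-\frac12\varepsilon Q(\tilde\sigma_\mu)$, and the control of the noise by Gaussian concentration over dyadic variance levels. The bound on the selected majorant by the oracle's criterion also occurs in display (55) of GL and in Lepski (2018). Proving a deviation bound and then integrating it is customary in model selection; see Birgé and Massart (2001).

What is added here is the choice of the comparison estimator as a function of the deviation level, together with a single variable $Z_\mu$ that covers all the noise terms. This removes the following parts of Section 5 of GL:

- the separate treatment of small and large selected variance, with three moment estimates in each case;
- the partition according to the value of $\tilde\sigma_{\hat\mu}$, and the Cauchy–Schwarz inequality on each piece;
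- the bound on the probability of each piece, which is where $c_e>1$ is needed;
- the summation of the majorants over the pieces.

The moment bounds of their Lemmas A.1 and A.2 are not needed either.

### 3.4. Upper bound

Call $\theta\in\Theta$ *balanced* if $\tilde B_\theta\le\frac14\varepsilon Q(\tilde\sigma_\theta)$. As in GL, define

$$\Theta_F=\{\mu\in\Theta:\ \text{every }\sigma\in\Sigma\text{ with }\sigma\ge\tilde\sigma_\mu\text{ equals }\tilde\sigma_\theta\text{ for some balanced }\theta\}.$$

Let $\sigma^*=\inf\{\tilde\sigma_\mu:\mu\in\Theta_F\}$. This is the quantity that GL denote by $\tilde\sigma_{\mu^*}$.

**Theorem 1.** *Let (K0)–(K2) and (E) hold, let $r>0$ and $\varepsilon\in(0,1)$, and let $F\in\mathbb C_b(\mathcal D)$ satisfy $\Theta_F\ne\varnothing$. There is a constant $c_r$, depending only on $r$, such that*

$$\mathcal R_r[\hat F;F]\le16(1+4c_r)^{1/r}\,\varepsilon Q(\sigma^*). \tag{10}$$

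*Moreover, for all $\mu\in\Theta_F$ and $u>0$,*

$$\mathbb P_F\big\{|\hat F-F(x)|>8\varepsilon[Q(\tilde\sigma_\mu)+u]\big\}\le2c_r(\sigma_{\min}/u)^{3r/2}. \tag{11}$$

*Remark 1.* GL state (10) for sufficiently small $\varepsilon$, with a constant depending on $r$, $c_e$ and $C_e$. Their display (58) involves the series $\sum_kC_e^k2^{-k\varkappa_1/(128r)}$, whose terms equal one when $C_e\ge2$, so that step requires a larger $\varkappa_1$. The proof below works with the stated value (7).

## 4. Proof of Theorem 1

$1^0$. *The noise.* For $\mu\in\Theta$, let

$$Z_\mu=\big[|\xi_\mu|-\tfrac12Q(\tilde\sigma_\mu)\big]\vee\sup_{\nu\in\Theta}\big[|\eta_{\mu,\nu}|-\tfrac12Q(\tilde\sigma_\mu\vee\tilde\sigma_\nu)\big].$$

We show that

$$\mathbb P\{Z_\mu>u\}\le c_r(\sigma_{\min}/u)^{3r/2},\qquad\mu\in\Theta,\ u>0. \tag{12}$$

For $\tau\in\Sigma$ with $\tau\ge\tilde\sigma_\mu$, put

$$X(\tau)=|\xi_\mu|\vee\sup_{\nu:\tilde\sigma_\nu\le2\tau}|\eta_{\mu,\nu}|,\qquad w=u+\tfrac12\tau\sqrt{\varkappa_1\ln(\tau/\sigma_{\min})}.$$

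By (5), each Gaussian variable in $X(\tau)$ has standard deviation at most $3\tau$. By (7), $\frac12Q(\tau)+u\ge C_ee(\tau)+w$. Apply Gaussian concentration (Lemma A.1) and (6) to the supremum, and the normal tail bound to $\xi_\mu$. This gives

$$\begin{aligned}\mathbb P\{X(\tau)-\tfrac12Q(\tau)>u\}&\le3\exp\Big(-\frac{w^2}{18\tau^2}\Big)\le3\Big(\frac{\sigma_{\min}}\tau\Big)^{16r/9}\exp\Big(-\frac{u^2}{18\tau^2}\Big)\\&\le3a_r\Big(\frac{\sigma_{\min}}u\Big)^{3r/2}\Big(\frac{\sigma_{\min}}\tau\Big)^{5r/18},\end{aligned}$$

where we used $\varkappa_1/72\ge16r/9$ and set $a_r=\sup_{z>0}z^{3r/2}\exp(-z^2/18)$.

Let $\tau_k$ be the least element of $\Sigma\cap[2^k\tilde\sigma_\mu,\infty)$, for those $k\ge0$ for which this set is non-empty. Then $\tau_0=\tilde\sigma_\mu$, and each value $\tilde\sigma_\mu\vee\tilde\sigma_\nu$ lies in some interval $[\tau_k,2\tau_k]$. Since $Q$ is increasing,

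$$Z_\mu\le\max_k\big[X(\tau_k)-\tfrac12Q(\tau_k)\big].$$

As $\tau_k\ge2^k\sigma_{\min}$, the union bound proves (12) with $c_r=3a_r/(1-2^{-5r/18})$.

$2^0$. *The comparison.* Fix $\mu\in\Theta_F$ and $u>0$, and write $q=Q(\tilde\sigma_\mu)$. Replacing $\mu$ by another index with the same $\tilde\sigma_\mu$, we may assume that $\mu$ is balanced. Let

$$s=\max\{\sigma\in\Sigma:Q(\sigma)\le3q+2u\}.$$

Since $s\ge\tilde\sigma_\mu$, there is a balanced $\theta$ with $\tilde\sigma_\theta=s$. Neither $\mu$ nor $\theta$ is random. By (12), it is therefore enough for (11) to bound the error on the event $\{Z_\mu\le u,\ Z_\theta\le u\}$.

On this event, (4) and (8) give $\hat R_\mu\le\tilde B_\mu+\varepsilon u\le\varepsilon(\frac14q+u)$. Hence, by (9),

$$\hat R_{\hat\mu}+\varepsilon Q(\tilde\sigma_{\hat\mu})\le\varepsilon(\tfrac32q+u). \tag{13}$$

Taking $\nu=\hat\mu$ in (8) shows that $\hat R_{\hat\mu}\ge-\frac12\varepsilon Q(\tilde\sigma_{\hat\mu})$. So (13) implies $Q(\tilde\sigma_{\hat\mu})\le3q+2u$, and therefore

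$$\tilde\sigma_{\hat\mu}\le s=\tilde\sigma_\theta.$$

In particular, $\theta$ is among the indices in the supremum defining $\hat R_{\hat\mu}$, and (13) yields

$$|\hat F_{\hat\mu,\theta}-\hat F_\theta|\le\hat R_{\hat\mu}+\tfrac12\varepsilon Q(s)\le\varepsilon\big[\tfrac32q+u+\tfrac12Q(s)\big].$$

Since $\tilde\sigma_{\hat\mu}\le\tilde\sigma_\theta$, $Z_\theta\le u$ and $\theta$ is balanced, (4) yields

$$|\hat F_{\hat\mu}-\hat F_{\theta,\hat\mu}|\vee|\hat F_\theta-F(x)|\le\varepsilon\big[\tfrac34Q(s)+u\big].$$

By (K1), $\hat F_{\theta,\hat\mu}=\hat F_{\hat\mu,\theta}$. Adding the three bounds, we obtain

$$|\hat F_{\hat\mu}-F(x)|\le\varepsilon\big[2Q(s)+\tfrac32q+3u\big]\le\varepsilon\big[\tfrac{15}2q+7u\big]\le8\varepsilon(q+u).$$

This proves (11).

$3^0$. *Integration.* Take $u=qv$ in (11), with $v\ge1$. Since $q\ge\sigma_{\min}$, we get $\mathbb P_F\{|\hat F-F(x)|>16\varepsilon qv\}\le2c_rv^{-3r/2}$. Hence

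$$\mathbb E_F\Big|\frac{\hat F-F(x)}{16\varepsilon q}\Big|^r\le1+2c_r\int_1^\infty rv^{-1-r/2}\,\mathrm dv=1+4c_r.$$

Taking the infimum over $\mu\in\Theta_F$ and using the continuity of $Q$ gives (10). □

*Remark 2.* We took $\mathcal D$ bounded and let $y$ range over $\mathcal D_1$ in the kernel norms, because $K_{\mu,\nu}$ and (3) involve these values of $y$. GL write $\mathcal D_0$ when defining the norms, but apply them at all such $y$ in their Lemma 1. These conventions, like (K2), serve only for Proposition 1.

The bounds for each $\mu\in\Theta_F$ do not depend on them. They hold whenever the rule is well defined and the processes are separable, even if $\Sigma$ is not closed. In that case, (6) follows by monotone convergence. If an extremum defining $\tau_k$ or $s$ is not attained, replace it by a monotone sequence from the same set converging to it. For each fixed $\nu$ in step $1^0$, and each fixed outcome in step $2^0$, the required inequalities hold from some term onward. The probability bounds are uniform along the sequence, so Fatou's lemma gives (12) and (11) unchanged.

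## Appendix

**Proof of Proposition 1.** Positivity holds because $K_\mu(\cdot,x)$ has integral one. For the same reason, $M\ge1$. The identity

$$K_\mu(\cdot,y)-K_{\mu'}(\cdot,y)=\sigma_{\mu'}(y)\big[\widetilde K_\mu-\widetilde K_{\mu'}\big](\cdot,y)+\big[\sigma_\mu(y)-\sigma_{\mu'}(y)\big]\widetilde K_\mu(\cdot,y)$$

and (K2) give $\|K_\mu-K_{\mu'}\|_{2,\infty}\le2S\bar L|\mu-\mu'|_2^\gamma$. By (3) and Minkowski's inequality,

$$|\tilde\sigma_\mu-\tilde\sigma_{\mu'}|\vee\|K_{\mu,\nu}(\cdot,x)-K_{\mu',\nu}(\cdot,x)\|_2\le2MS\bar L|\mu-\mu'|_2^\gamma.$$

By (K1), the same bound holds for the second index of $K_{\mu,\nu}$.

Thus $\tilde\sigma_\mu$ is continuous, and $K_\mu(\cdot,x)$ and $K_{\mu,\nu}(\cdot,x)$ are Hölder continuous functions of their indices with values in $\mathbb L_2(\mathcal D)$. Since $F\in\mathbb L_2(\mathcal D)$, the means of $\hat F_\mu$ and $\hat F_{\mu,\nu}$ are continuous. Their centered parts have continuous versions by Lemma A.2. The resulting versions of the estimators are determined by their values on a countable dense set of indices, so they are functions of the observation alone. □

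The following two classical results can be found in Adler and Taylor (2007), Theorem 2.1.1 and Sections 1.3–1.4.

**Lemma A.1 (Borell; Tsirelson, Ibragimov and Sudakov).** *Let $(G_a)_{a\in T}$ be a separable, almost surely bounded, centered Gaussian process with $\mathbb EG_a^2\le v^2$ for all $a$. Then, for $w>0$,*

$$\mathbb P\Big\{\sup_a|G_a|>\mathbb E\sup_a|G_a|+w\Big\}\le\exp\{-w^2/(2v^2)\}.$$

This is the usual one-sided inequality, applied to the process $\pm G_a$ indexed by $T\times\{+,-\}$.

**Lemma A.2 (Kolmogorov; Dudley).** *Let $(G_a)_{a\in T}$ be a centered Gaussian process on a compact set $T\subset\mathbb R^n$. If $\mathbb E|G_a-G_b|^2\le L|a-b|_2^{2\gamma}$ for some $L,\gamma>0$ and all $a,b\in T$, then the process has a continuous version.*

## References

Adler, R.J. and Taylor, J.E. (2007). *Random Fields and Geometry.* New York: Springer.

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36** 113–133.

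Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14** 1150–1190. arXiv:0811.2649.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $\mathbb L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** 41–71. arXiv:0704.2492.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543. arXiv:1210.1715.

Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121** 137–170.

Laurent, B., Ludeña, C. and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Stat.* **2** 993–1020. arXiv:0710.1688.

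Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Lepski, O.V. (2018). A new approach to estimator selection. *Bernoulli* **24** 2776–2810. Preprint version: Some new ideas in nonparametric estimation, arXiv:1603.03934.
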